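# A direct proof of the conformity theorem for coherent lower previsions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda and Zaffalon determined when marginal and conditional lower previsions on a product of two spaces can be recovered from a joint model by marginalisation and natural extension. They did so in general and under epistemic irrelevance or independence, and they identified the smallest such joint when the conditioning spaces are finite. We prove these results by a single short argument. Under the obvious necessary condition, a joint conforms exactly when it vanishes on an explicit set of gambles. Existence then follows by evaluating two formulas on that set, and minimality by superadditivity. The argument uses only the coherence axioms and, for independence, the lower envelope theorem.

**Keywords.** Coherent lower previsions, conformity, natural extension, epistemic irrelevance, epistemic independence, marginal extension.

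## 1 Introduction

In Walley's theory [7], a joint lower prevision determines marginal models by restriction and conditional models by natural extension. Miranda and Zaffalon [4] considered the inverse problem: given the local models, is there a joint that returns exactly them? Such a joint is said to *conform* with the local models.

Their main result answers this question in three settings: a marginal with a conditional model, two marginals under epistemic irrelevance, and two marginals under epistemic independence. It also identifies the smallest conforming joint when the conditioning spaces are finite. The result is distributed over Propositions 1, 3, 5, 7, 10 and 11 of [4], which we collect in Theorem 1 below. An extended version of that paper appeared as [5]. Our numbering and comparisons refer to [4], and we have not compared our proofs with those of [5].

The proofs in [4] pass through the joint coherence of conditional and unconditional models. They invoke the marginal extension theorem, the minimality of the conditional natural extension among coherent conditionals, and its coherence with the joint for finite partitions. For independence they also rely on the existence and characterisation of the smallest independent product [2, 6].

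Our simplification is to leave joint coherence out of the argument. A coherent lower prevision is determined by the gambles to which it assigns the value zero, and we express conformity in terms of those gambles. The three settings then differ only in which gambles are listed. The same argument covers the criterion for independence in arbitrary spaces. That criterion is presented in [4] as an immediate consequence of the one for irrelevance, but it requires one joint that works in both directions at once.

The ingredients are classical. Lemma 1 is essentially Walley's Generalised Bayes Rule [7, Section 6.4], which we prove from the axioms. The two joints we evaluate are his marginal extension [7, Section 6.7] and the strong product [7, Section 9.3], the latter with a fixed order of integration. Identity (4) is the usual decomposition behind the marginal extension, and the use of factorisation to verify independence is found in [2]. The closest work for infinite spaces is that of De Bock [1], who constructs an independent natural extension under Williams' coherence. Combined with the Generalised Bayes Rule, his existence theorem would give another proof of existence under independence; here one formula takes its place.

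Section 2 fixes the definitions, and Section 3 states and proves the theorem. Section 4 relates it to Walley's independent products and gives two examples. Section 5 contains some closing remarks.

## 2 Preliminaries

### 2.1 Coherent lower previsions

We write $\mathcal L(\Omega)$ for the set of *gambles*, or bounded real functions, on a non-empty set $\Omega$. A functional $\underline P:\mathcal L(\Omega)\to\mathbb R$ is a *coherent lower prevision* if, for all gambles $f,f'$ and all $\lambda>0$,

- (C1) $\underline P(f)\ge\inf f$;
- (C2) $\underline P(\lambda f)=\lambda\underline P(f)$;
- (C3) $\underline P(f+f')\ge\underline P(f)+\underline P(f')$.

These axioms imply that $\underline P$ is monotone, that $\underline P(0)=0$, and that $\underline P(f+\mu)=\underline P(f)+\mu$ for every real $\mu$. They are preserved by the pointwise infimum, or *lower envelope*, of a non-empty family. We call $\underline P$ *vacuous* if $\underline P(f)=\inf f$ for all $f$, and we abbreviate $\underline P(I_B)$ to $\underline P(B)$, where $I_B$ is the indicator of $B$.

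A *linear prevision* is a coherent lower prevision that is a linear functional. Let $\mathcal M(\underline P)$ be the set of linear previsions that dominate $\underline P$. The only result we import is the lower envelope theorem [7, Theorem 3.3.3], a form of the Hahn–Banach theorem:
$$\underline P(f)=\min\{P(f):P\in\mathcal M(\underline P)\}\quad\text{for every gamble } f. \tag{1}$$

### 2.2 Conformity

Let $\mathcal X_1,\mathcal X_2$ be arbitrary non-empty sets and $\Omega=\mathcal X_1\times\mathcal X_2$. Throughout, $x\in\mathcal X_1$, $y\in\mathcal X_2$, $h\in\mathcal L(\mathcal X_1)$ and $g\in\mathcal L(\mathcal X_2)$. We regard $h$ and $g$ also as gambles on $\Omega$, and identify $x$ with the *row* $\{x\}\times\mathcal X_2$ and $y$ with the *column* $\mathcal X_1\times\{y\}$.

A *joint* is a coherent lower prevision $\underline P$ on $\mathcal L(\Omega)$. Its *marginals* are its restrictions to $\mathcal L(\mathcal X_1)$ and $\mathcal L(\mathcal X_2)$. Its *conditional natural extension* is
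$$\underline E(g|x):=\begin{cases}\sup\{\mu:\underline P(I_x(g-\mu))\ge0\}&\text{if }\underline P(x)>0,\\ \inf g&\text{if }\underline P(x)=0,\end{cases} \tag{2}$$
and $\underline E(h|y)$ is defined symmetrically.

A *conditional model* is a family $(\underline Q_x)_{x\in\mathcal X_1}$ of coherent lower previsions on $\mathcal L(\mathcal X_2)$.

Nothing is lost by conditioning only gambles on $\mathcal X_2$. In [4], conditional models are coherent lower previsions $\underline P(\cdot|x)$ on $\mathcal L(\Omega)$ with $\underline P(I_x|x)=1$. If $f$ and $f'$ agree on the row $x$, then $f\ge f'+c(I_x-1)$ for some $c>0$, so $\underline P(f|x)\ge\underline P(f'|x)$, and equality follows by symmetry. Thus $\underline P(f|x)$ depends only on $f(x,\cdot)$. The same is true of the conditional natural extension of $f$, by its definition.

**Definition 1** ([4]). Let $\underline P_1,\underline P_2$ be coherent lower previsions on $\mathcal L(\mathcal X_1),\mathcal L(\mathcal X_2)$, and let $(\underline Q_x)$ be a conditional model. A joint *conforms*

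- (a) *with $\underline P_1$ and $(\underline Q_x)$* if its first marginal is $\underline P_1$ and $\underline E(\cdot|x)=\underline Q_x$ for all $x$;
- (b) *with $\underline P_1,\underline P_2$ under irrelevance* if its marginals are $\underline P_1,\underline P_2$ and $\underline E(\cdot|x)=\underline P_2$ for all $x$;
- (c) *with $\underline P_1,\underline P_2$ under independence* if it satisfies (b) and also $\underline E(\cdot|y)=\underline P_1$ for all $y$.

In settings (b) and (c) we put $\underline Q_x:=\underline P_2$ for all $x$. In every setting, the *marginal extension* is
$$\underline M(f):=\underline P_1\big(x\mapsto\underline Q_x(f(x,\cdot))\big).$$
It is a joint, because both layers satisfy (C1)–(C3) and $\underline P_1$ is monotone. In setting (b) it is also called the *irrelevant natural extension*.

In setting (c), exchanging the two spaces gives a second joint,
$$\underline M'(f):=\underline P_2\big(y\mapsto\underline P_1(f(\cdot,y))\big).$$
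For finite spaces, the *independent natural extension* is the smallest joint that dominates both $\underline M$ and $\underline M'$. It can also be defined as the smallest independent product. Section 4 proves that the two descriptions agree under the hypotheses of the theorem.

## 3 Conforming joints

**Theorem 1** (Miranda and Zaffalon). *Let $\mathcal X_1,\mathcal X_2$ be arbitrary non-empty sets. In the respective settings of Definition 1, a conforming joint exists if and only if:*

- *(a) $\underline Q_x$ is vacuous for every $x$ with $\underline P_1(x)=0$;*
- *(b) $\underline P_1(x)>0$ for every $x$, or $\underline P_2$ is vacuous;*
- *(c) condition (b) holds, and also holds with the two spaces exchanged.*

*If a conforming joint exists, then there is a smallest one. In (a) and (b), it is $\underline M$ when $\mathcal X_1$ is finite. In (c), it is the independent natural extension when both spaces are finite.*

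We first remove the supremum from Eq. (2).

**Lemma 1.** *Let $\underline P$ be a joint and $x\in\mathcal X_1$. Let $\underline Q$ be a coherent lower prevision on $\mathcal L(\mathcal X_2)$, assumed vacuous if $\underline P(x)=0$. Then $\underline E(\cdot|x)=\underline Q$ if and only if $\underline P(I_xg)=0$ whenever $\underline Q(g)=0$.*

*Proof.* If $\underline P(x)=0$, both statements hold. The first does by (2), and the second because $\inf g=0$ gives $0\le I_xg\le(\sup g)I_x$.

If $\underline P(x)>0$, fix any $g$ and put $\varphi(\mu):=\underline P(I_x(g-\mu))$. By (C1)–(C3),
$$t\,\underline P(x)\le\varphi(\mu)-\varphi(\mu+t)\le t\qquad(t>0).$$
So $\varphi$ is a continuous decreasing bijection of $\mathbb R$, and by (2) its only zero is $\underline E(g|x)$. Hence $\underline E(g|x)=\underline Q(g)$ if and only if $\underline P(I_x(g-\underline Q(g)))=0$. The gambles $g-\underline Q(g)$ are exactly the zeros of $\underline Q$. □

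*Proof of Theorem 1.* The conditions are necessary by the second line of (2) and its symmetric version. Assume from now on that the relevant condition holds.

**Reduction.** Define
$$\begin{aligned}
\mathcal Z_1&:=\{h:\underline P_1(h)=0\}, &\mathcal Z_{2|1}&:=\{I_xg:x\in\mathcal X_1,\ \underline Q_x(g)=0\},\\
\mathcal Z_2&:=\{g:\underline P_2(g)=0\}, &\mathcal Z_{1|2}&:=\{I_yh:y\in\mathcal X_2,\ \underline P_1(h)=0\}.
\end{aligned}$$
Let $\mathcal Z$ be $\mathcal Z_1\cup\mathcal Z_{2|1}$ in setting (a). Add $\mathcal Z_2$ in setting (b), and add both $\mathcal Z_2$ and $\mathcal Z_{1|2}$ in setting (c).

Since $\underline P(h)-\underline P_1(h)=\underline P(h-\underline P_1(h))$, a joint has first marginal $\underline P_1$ exactly when it vanishes on $\mathcal Z_1$. The same holds for $\underline P_2$ and $\mathcal Z_2$. Once the prescribed marginals are correct, our assumption allows us to apply Lemma 1 to every row, and in (c) to every column. Therefore
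$$\underline P\text{ conforms}\iff\underline P\text{ vanishes on }\mathcal Z. \tag{3}$$

**Existence.** In (a) and (b), take $\underline M$. If $f=h\in\mathcal Z_1$, the inner gamble $x\mapsto\underline Q_x(f(x,\cdot))$ is $h$. If $f\in\mathcal Z_{2|1}$, or $f\in\mathcal Z_2$ in setting (b), the inner gamble is identically zero. In each case $\underline M(f)=0$.

In (c), take the lower envelope of linear previsions
$$\underline S(f):=\inf\big\{P_1\big(x\mapsto P_2(f(x,\cdot))\big):P_1\in\mathcal M(\underline P_1),\ P_2\in\mathcal M(\underline P_2)\big\}.$$
Every element of $\mathcal Z$ is a product $hg$ in which one factor is an indicator (possibly the constant $1$) and the other has lower prevision zero. The numbers $P_1(h)P_2(g)$ are then all non-negative, and by (1) one of them is zero. So $\underline S(hg)=0$.

**Minimality.** Let $\underline N$ be the lower envelope of all joints that are non-negative on $\mathcal Z$. By (3), every conforming joint $\underline P$ belongs to this family, and we have just seen that there is one. Thus $\underline N\le\underline P$ everywhere, and $0\le\underline N\le\underline P=0$ on $\mathcal Z$. So $\underline N$ is the smallest conforming joint.

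Now let $\mathcal X_1$ be finite. We claim that a joint is non-negative on $\mathcal Z_1\cup\mathcal Z_{2|1}$ if and only if it dominates $\underline M$. Domination is sufficient because $\underline M$ vanishes on that set. For necessity, take any $f$, put $q(x):=\underline Q_x(f(x,\cdot))$, and write
$$f-\underline M(f)=\big(q-\underline P_1(q)\big)+\sum_{x\in\mathcal X_1}I_x\big(f(x,\cdot)-q(x)\big). \tag{4}$$
This is a finite sum of elements of $\mathcal Z_1\cup\mathcal Z_{2|1}$, so (C3) gives $\underline P(f)\ge\underline M(f)$.

In (a) and (b), the claim shows that every conforming joint dominates the conforming joint $\underline M$. In (c), with both spaces finite, the claim and its symmetric version show that a joint is non-negative on $\mathcal Z$ exactly when it dominates $\underline M$ and $\underline M'$. The smallest such joint is $\underline N$. □

Equivalence (3) also shows that, in all three settings, lower envelopes of conforming joints conform. For irrelevance this is [4, Proposition 2].

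## 4 Independent products

The independent natural extension is often introduced through Walley's joint coherence. We check directly that Theorem 1 also holds with that definition, so that no characterisation from [2, 6] has to be assumed.

Let both spaces be finite. Let $\mathcal B_0=\{\Omega\}$, and let $\mathcal B_1$ and $\mathcal B_2$ be the partitions into rows and columns. For a joint $\underline P$ with marginals $\underline P_1,\underline P_2$, put
$$\underline P(f|\Omega):=\underline P(f),\qquad\underline P(f|x):=\underline P_2(f(x,\cdot)),\qquad\underline P(f|y):=\underline P_1(f(\cdot,y)),$$
and $G(f|B):=I_B(f-\underline P(f|B))$.

**Definition 2** ([7, Section 7.1], [2]). Such a joint is an *independent product* if, for all gambles $f_0,f_1,f_2,f$ and every element $B^*$ of one of the three partitions, the gamble
$$w:=\sum_{i=0}^2\sum_{B\in\mathcal B_i}G(f_i|B)-G(f|B^*)$$
is non-negative at some point of $U$. Here $U$ is the union of $B^*$ and those $B\in\mathcal B_i$, $i=0,1,2$, for which $I_Bf_i\ne0$.

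The proof below follows a known idea: on finite spaces, the weak and strong forms of coherence can differ only through events of lower probability zero [3].

**Proposition 1.** *Let $\mathcal X_1,\mathcal X_2$ be finite, and assume condition (c) of Theorem 1. Then the joints that conform under independence are exactly the independent products. In particular, $\underline N$ is the smallest independent product.*

*Proof.* Let $\underline P$ be an independent product, and let $z=I_xg\in\mathcal Z_{2|1}$. Taking $f_0=f=z$, $f_1=f_2=0$ and $B^*=x$ gives $w=-\underline P(z)$. Taking $f_1=f=z$, $f_0=f_2=0$ and $B^*=\Omega$ gives $w=\underline P(z)$. Hence $\underline P(z)=0$. The set $\mathcal Z_{1|2}$ is treated symmetrically, and the marginals are correct by definition, so $\underline P$ conforms by (3).

Conversely, let $\underline P$ conform. By (3) and constant additivity, it vanishes on every gamble of the form $G(f|B)$. Suppose that $w<0$ throughout $U$. Since $w=0$ outside the finite set $U$, there is some $\varepsilon>0$ with
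$$G(f|B^*)\ge\varepsilon I_U+\sum_{i}\sum_{B\in\mathcal B_i}G(f_i|B).$$
Applying $\underline P$ and (C3) gives $\underline P(U)=0$. Each of the events that make up $U$ therefore has lower probability zero. It must be a row or a column, and by condition (c) its conditional model is vacuous. So every term $G(f_i|B)$ is non-negative, while $G(f|B^*)$ is zero at a point of $B^*$ where $f$ attains its minimum over $B^*$. At that point $w\ge0$, a contradiction. □

Our first example shows why setting (c) needs a joint other than the marginal extension.

*Example 1.* Let $\mathcal X_1=\mathcal X_2=\{0,1\}$, and let both marginals be
$$h\mapsto\min\{p\,h(0)+(1-p)h(1):\tfrac13\le p\le\tfrac23\}.$$
Condition (c) holds. The gamble $h=(2,-1)$ has lower prevision zero, so $I_yh\in\mathcal Z_{1|2}$ for either $y$. But
$$\underline M(I_yh)=\underline P_1\big((\tfrac23,-\tfrac23)\big)=-\tfrac29.$$
Thus $\underline M$ does not conform under independence, and by symmetry neither does $\underline M'$. ◊

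Independent products may fail to exist on infinite spaces [6, Example 1]. The next example shows that this can happen even under condition (c), so they cannot supply the conforming joint in general.

*Example 2.* Let $\mathcal X_1=\mathcal X_2=\{1,2,\dots\}$, and let both marginals be the linear prevision
$$P(h):=\tfrac12\sum_{n\ge1}2^{-n}h(n)+\tfrac12\lim_{\mathcal U}h,$$
where $\mathcal U$ is a free ultrafilter. Singletons have positive probability, so condition (c) holds. Here $\underline S=\underline M$, so $\underline M$ conforms under independence, and by symmetry so does $\underline M'$. Both are linear. For the indicator $f$ of $\{(x,y):x<y\}$,
$$\underline M(f)=P\big(x\mapsto\tfrac12+2^{-x-1}\big)=\tfrac7{12},\qquad\underline M'(f)=P\big(y\mapsto\tfrac12-2^{-y}\big)=\tfrac13.$$
A joint dominating both would satisfy $0\ge\underline P(f)+\underline P(-f)\ge\frac7{12}-\frac13$, which is impossible. An independent product in Walley's sense must dominate both [7, Theorem 6.7.2], so there is none.

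The joint $\underline M'$ conforms in all three settings without dominating $\underline M$. Hence the finiteness assumptions in Theorem 1 cannot simply be omitted. ◊

## 5 Conclusions

Once the necessary vacuity condition holds, conformity says that a joint vanishes on the set $\mathcal Z$. In arbitrary spaces, the marginal extension or the product $\underline S$ does so, and a lower envelope gives the smallest joint that does. Finiteness enters the proof of Theorem 1 only when (C3) is applied to the sum in Eq. (4).

We have not treated the further results of [4] on the strong product and on sets of desirable gambles, which are not needed for the conformity theorem. Lemma 1 is also specific to updating by natural extension, so other rules, such as regular extension, would need a separate argument.
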